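\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\nG}{n_{\mathrm G}}
\newcommand{\NB}{N_{\mathrm B}}
\newcommand{\NU}{N_{\mathrm U}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bK}{\mathbf K}

\begin{document}

\title{\bf Exact Minimum Sample Size and Optimal Allocation for Stratified Estimation with a Small Margin of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted average of $k\ge2$ binomial parameters is usually estimated by the same average of sample proportions, with group sizes proportional to the weights. We determine the smallest total sample size, over all allocations, for which this estimate has margin of error $\vep$ and confidence level above $1-\delta$ at all parameter values. The weights and $\delta$ are fixed, and $\vep$ is small. For all margins outside a set of density zero at the origin, the minimum is exactly
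\[
\left\lceil \frac{z^2}{4\vep^2}+\frac{2}{\pi^2}\ln\left(\frac{e\pi}{\vep}\left|\sin\frac{\pi z^2}{2\vep}\right|\right)+\frac{3-z^2}{6}\right\rceil ,
\]
where $z$ is the upper $\delta/2$ normal quantile. This number depends neither on $k$ nor on the weights, and it remains the minimum when the populations are arbitrary distributions on $[0,1]$. For every small margin, without exception, we find the minimum up to a bounded number of observations.

Proportional allocation turns out not to be optimal for almost all small margins. For such margins, the two groups of a best design for estimating a difference of proportions differ in size by $(1+o(1))\sqrt{N\ln N}/\pi$, where $N$ is their total size.
\end{abstract}

\section{Introduction}

Many studies estimate a linear combination of several proportions. The prevalence in a stratified survey and the difference between two arms of a trial are the most familiar examples. The problem can be formulated as follows.

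There are $k\ge2$ populations, whose distributions on $[0,1]$ have unknown means $\mu_1,\dots,\mu_k$. The quantity of interest is $\theta=\sum_jw_j\mu_j$, where the known weights $w_j$ are positive and sum to one. Any combination with nonzero coefficients can be put in this form by rescaling and by replacing $X$ with $1-X$ where a coefficient is negative. An {\it allocation} is a vector $(n_1,\dots,n_k)$ of positive integers, with total $N$. We draw $n_j$ observations from population $j$, all independently, and use the estimate $\widehat\theta=\sum_jw_j\overline X_j$, where $\overline X_j$ is the sample mean of group $j$. We ask:

\bigskip
{\it What is the smallest total $N$ for which some allocation guarantees
\begin{equation}\label{goal}
\Pr\{|\widehat\theta-\theta|<\vep\}>1-\delta
\end{equation}
whatever the populations are, and which allocations attain it?}
\bigskip

For one binomial parameter, Chen \cite{Chen} reduced the minimization of the coverage probability to finitely many parameter values and so computed the exact sample size. Chen and Chen \cite{CC} extended the reduction to other discrete distributions with one parameter. That reduction does not apply to general allocations. The coverage probability jumps along hyperplanes, the allocation has to be optimized as well, and for bounded populations the worst case is taken over an infinite-dimensional set.

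We show that for small $\vep$ the question nevertheless has an explicit answer. The results concern the estimate $\widehat\theta$ with fixed weights and fixed $\delta$. We do not compute how small $\vep$ must be.

Section 2 reviews earlier work and gives the minimum sample size. Section 3 describes the optimal allocations. Section 4 specializes the results to two proportions and to one, and Section 5 concludes. All proofs are in the Appendices.

We write $\|x\|$ for the distance from $x$ to the nearest integer, and $\phi$, $\Phi$ for the standard normal density and distribution function. The number $z$ is defined by $\Phi(z)=1-\delta/2$, and
\[
\nG=\frac{z^2}{4\vep^2},\qquad \xi=2\vep\nG=\frac{z^2}{2\vep},\qquad L=\ln\frac1\vep .
\]
A statement holds for {\it almost all small margins} if the set of $\vep\in(0,x)$ for which it fails has outer measure $o(x)$ as $x\downarrow0$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\delta$ and the weights unless otherwise indicated. The symbol $o(\cdot)$ refers to $\vep\downarrow0$.

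\section{Control of Absolute Error}

Let $\NB$ be the smallest total of an allocation that satisfies (\ref{goal}) for all Bernoulli populations. Let $\NU\ge\NB$ be the corresponding number for all distributions on the unit interval.

The classical treatment works with the variance \cite{Neyman}. The largest possible variance of $\widehat\theta$ is minimized by the proportional allocation $n_j=Nw_j$, and the normal approximation then suggests $N\approx\nG$. This gives no guarantee. Hoeffding's inequality \cite{H63} gives a guarantee with about $\ln(2/\delta)/(2\vep^2)$ observations, nearly twice $\nG$ when $\delta=0.05$.

Under exactly proportional allocation, $\widehat\theta$ is the pooled mean. For Bernoulli populations and $N\vep\ge1$, the worst case then has all parameters equal \cite{H56}, so Chen's computation applies. The sample sizes in his table exceed $\nG$ by amounts of order $1/\vep$. The cause is the lattice term in the expansion of the binomial distribution \cite{Esseen}.

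The idea that unequal sample sizes can weaken this term is due to Decrouez and Hall \cite{DH13}, whose work is the closest to ours. For fixed lattice populations they showed, among other things, that discreteness has a smaller effect than skewness if the ratio of the sample sizes tends to an irrational number, or tends slowly enough to a rational one. In \cite{DH14} they used this to construct split-sample confidence intervals.

The sample size problem requires more. One observation changes the coverage probability by an amount of order $1/N$. Hence the worst case over all populations has to be found to within $o(1/N)$, and the gain from smoothing has to be weighed against the loss in variance over all allocations. Our first result covers every small margin.

\begin{theorem}\label{all}
Fix $\delta\in(0,1)$, $k\ge2$ and the weights, and define
\[
\Lambda=\frac2{\pi^2}\ln\left(1+\frac{\|\xi\|}{\vep}\right).
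\]
There is a constant $C$ such that, for all sufficiently small $\vep$,
\[
\nG+\Lambda-C\le\NB\le\NU\le\nG+\Lambda+C .
\]
\end{theorem}

The proof is in Appendix B. To identify the bounded term, call $\vep$ {\it regular} if
\[
\|q\xi\|\ge\vep^{1/3}\quad\text{for all integers }1\le q\le L .
\]

\begin{theorem}\label{exact}
Fix $\delta\in(0,1)$, $k\ge2$ and the weights, and define
\[
F=\nG+\frac2{\pi^2}\ln\frac{e\pi|\sin\pi\xi|}{\vep}+\frac{3-z^2}6 .
\]
For every $\eta>0$ and all sufficiently small regular $\vep$,
\[
\lceil F-\eta\rceil\le\NB\le\NU\le\lceil F+\eta\rceil .
\]
Moreover, $\NB=\NU=\lceil F\rceil$ for almost all small margins.
\end{theorem}

The proof is in Appendix C. Table \ref{tab} shows the size of the terms. Its column $F$ is an evaluation of the formula, not a list of certified sample sizes. In particular, for $k=2$ the error bounds in our proof decrease only like a negative power of $L$.

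\begin{table}[h]
\caption{Comparison for $\delta=0.05$}\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
$\vep$ & $\nG$ & $F$ & pooled proportion \cite{Chen}\\
\hline\hline
$0.05$ & $384.15$ & $385.04$ & $391$\\ \hline
$0.01$ & $9603.65$ & $9604.57$ & $9651$\\ \hline
$0.001$ & $960364.71$ & $960366.34$ & $960501$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Choice of the Allocation}

Associate with an allocation its effective sample size $\nu$, in the sense of Kish \cite{Kish}, and its loss $u$:
\[
\nu=\Big(\sum_j\frac{w_j^2}{n_j}\Big)^{-1},\qquad u=N-\nu .
\]
The largest variance of $\widehat\theta$ is $1/(4\nu)$. The loss measures the distance from proportional allocation, because
\begin{equation}\label{chi}
\sum_j\frac{(n_j-Nw_j)^2}{n_j}=\frac{Nu}{\nu}.
\end{equation}
The variance criterion asks for $u=0$. Requirement (\ref{goal}) leads to a different answer.

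\begin{theorem}\label{alloc}
Fix $\delta\in(0,1)$ and the weights. There is a constant $C$ such that the following statements hold for all sufficiently small $\vep$.

(I) Let $k\ge1$. If an allocation with $N\le\nG+1/\vep$ satisfies (\ref{goal}) for all Bernoulli populations, then
\[
N\ge\nG+u+\frac{\|\xi\|}{4\vep}\,e^{-\pi^2u/2}-C .
\]

(II) Let $k\ge2$. Every allocation attaining $\NB$ or $\NU$ satisfies $|u-\Lambda|\le C$.
\end{theorem}

The proof is in Appendix B. A proportional allocation rounded to integers has $u=O(1/N)$. By (I) it needs at least $\nG+\|\xi\|/(4\vep)-O(1)$ observations, so it is not optimal at any sufficiently small regular margin.

Informally, a loss $u$ wastes $u$ observations but reduces the cost of discreteness to about $\frac{2}{\pi\vep}|\sin\pi\xi|\,e^{-\pi^2u/2}$ observations. The minimum of the sum of these costs is the middle term of $F$. The last term of $F$ comes from the kurtosis of a fair coin.

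The value of $u$ is not the only consideration, since the finer lattice structure of $\widehat\theta$ must also be controlled. For $k\ge3$ it suffices to leave proportional allocation in a suitable irrational direction. For $k=2$, a single outcome can have probability of order $1/N$ whatever the allocation. We then choose the group sizes so that the effects at the two ends of the interval $(\theta-\vep,\theta+\vep)$ cancel. The constructions are given in Lemmas \ref{design} and \ref{align}.

\section{Estimation of Two Proportions and of One Proportion}

Estimating $\mu_1-\mu_2$ by $\overline X_1-\overline X_2$ with margin $2\vep$ is the case $w_1=w_2=\frac12$. Here $u=(n_1-n_2)^2/N$. For almost all small margins the minimum total is $\lceil F\rceil$. For almost all small margins we also have $\|\xi\|\ge1/L$, and hence $\Lambda\sim\pi^{-2}\ln\nG$. By Theorem \ref{alloc}, every optimal design then satisfies
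\[
|n_1-n_2|=(1+o(1))\,\frac{\sqrt{N\ln N}}{\pi}.
\]

The results also apply to the original problem of \cite{Chen}. By Theorem \ref{alloc}(I) with $k=1$, the sample proportion needs at least $\nG+\|\xi\|/(4\vep)-O(1)$ trials. Now split the sample into two suitably unequal parts and average the two means, as in \cite{DH14}. This estimate is linear and unbiased. By Theorem \ref{all}, it meets the same requirement with at most $\nG+2L/\pi^2+O(1)$ trials, for every distribution on $[0,1]$.

\section{Conclusion}

For fixed weights and confidence level, we have found the minimum total sample size of the usual stratified estimate. The answer is exact for almost all small margins and accurate to a constant for the remaining small margins. To this accuracy, arbitrary bounded populations cost no more than Bernoulli populations. The excess of order $1/\vep$ over the normal formula belongs to proportional allocation. A deliberate imbalance reduces it to a logarithm, and for almost all small margins no allocation removes that logarithm.

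\appendix

\section{Preliminary Results}

Put $a_j=\nu w_j/n_j$. Then
\begin{equation}\label{ident}
\sum_jn_ja_j=\sum_jn_ja_j^2=\nu,\qquad\sum_jn_j(a_j-1)^2=u .
\end{equation}
The variable $S=\nu(\widehat\theta-\theta)$ is the sum of the centered observations, those of group $j$ being multiplied by $a_j$. Let $f$ be its characteristic function, let $t=\nu\vep$, and let $P=\Pr\{|S|<t\}$ be the coverage probability. We measure probabilities in units of one observation by
\[
G(x)=\frac{\nG}{z\phi(z)}\,\{x-(1-\delta)\}.
\]
Thus (\ref{goal}) reads $G(P)>0$. With $X_j$ denoting an observation from population $j$, define
\[
d_j=1-4\Var X_j\ge0,\qquad\Delta=\sum_jn_ja_j^2d_j,\qquad\sigma^2=\Var S=\frac{\nu-\Delta}4 .
\]
Throughout, $\vep$ is sufficiently small, and estimates are uniform over the allocations and populations under consideration.

\begin{lemma}\label{close}
There is a constant $C_0\ge1$ such that every allocation as in Theorem \ref{alloc}(I) satisfies
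\begin{equation}\label{near}
|\nu-\nG|\le C_0/\vep,\qquad u\le C_0/\vep .
\end{equation}
\end{lemma}

\begin{proof}
If $n_j\le w_j/(2\vep)$, take $\mu_j=1/(2n_j)$ and all other means zero. Then $P=0$. Hence $n_j>w_j/(2\vep)$ for all $j$.

Now take all means equal to $\frac12$. Since $n_j\ge w_j^2\nu$, the Berry--Esseen theorem gives
\[
P=2\Phi(2\vep\sqrt\nu)-1+O(\max_jn_j^{-1/2}).
\]
So $\nu\ge(1-o(1))\nG$, and then $n_j\ge c\nG$. Using the same formula again gives $\nu\ge\nG-C/\vep$. Together with $\nu\le N\le\nG+1/\vep$, this proves (\ref{near}).
\end{proof}

From now on all allocations satisfy (\ref{near}). Consequently
\[
n_j\asymp N\asymp\vep^{-2},\qquad d_j=O(\Delta/N),\qquad\max_j|a_j-1|\asymp\sqrt{u/N}=O(N^{-1/4}).
\]
Let $s_0$ be the largest odd multiple of $\pi$ not exceeding $1/(2\max_j|a_j-1|)$, with $s_0=\infty$ if $u=0$. Define
\[
Q(s)=\sum_jn_j\dist(a_js,2\pi\Z)^2,\qquad I(T)=\frac1\pi\int_{-T}^T\frac{\sin st}{s}f(s)\,ds .
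\]

\begin{lemma}\label{selberg}
For $T>0$ and every interval $J$ of length $|J|$,
\[
|P-I(T)|\le\frac1T\int_{-T}^T|f|,\qquad\Pr\{S\in J\}\le\Big(\frac{|J|}{2\pi}+\frac1T\Big)\int_{-T}^T|f| .
\]
\end{lemma}

\begin{proof}
We use the functions of Beurling and Selberg \cite{Vaaler}. There are continuous integrable functions $m_-\le1_J\le m_+$, with $\int|m_\pm-1_J|=2\pi/T$, whose Fourier transforms vanish outside $[-T,T]$. These transforms differ from that of $1_J$ by at most $2\pi/T$. Both claims follow from $\E m_\pm(S)=\frac1{2\pi}\int\widehat m_\pm f$.
\end{proof}

In the next two lemmas $M\ge1$ is fixed. The constants $C_M$, the $o(1)$ terms and the required smallness of $\vep$ may depend on $M$. The constants $c$ and $c_0$ do not.

\begin{lemma}\label{cf}
Suppose $\Delta\le M\sqrt N$.

(i) For $|s|\le\pi$ we have $|f(s)|\le e^{-cNs^2}$. There is $c_0>0$ such that $|f(s)|\le C_Me^{-c_0Q(s)}$ whenever $|s|\Delta\le M\sqrt N$.

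(ii) For an integer $h\ge1$, put $\rho_h=\prod_j(\E e^{2\pi ih(X_j-\mu_j)})^{n_j}$. If $s=2\pi h+\tau\le s_0$, $|\tau|\le\pi$ and $s\Delta\le M\sqrt N$, then
\[
\left|f(s)-\rho_he^{-\nu\tau^2/8-\pi^2h^2u/2}\right|\le C_M\Big(\frac{h\Delta}{\sqrt N}+\frac1N\Big)e^{-c(N\tau^2+h^2u)} .
\]
\end{lemma}

\begin{proof}
Consider one observation $X$ and drop the index $j$. Note that $d=o(1)$. Let $B=1\{X>\frac12\}$ and $Z=X-B$. Since
\[
d/4=\E X(1-X)+(\mu-\tfrac12)^2,
\]
we have $\E|Z|\le d/2$ and $(\E B-\frac12)^2\le d$. The first four moments of $X$ differ from those of $B$ by $O(d)$. So the third and fourth cumulants of $X$ are
\begin{equation}\label{cum}
O(\sqrt d)\quad\text{and}\quad-\tfrac18+O(d).
\end{equation}

Let $X'$ be an independent copy. By Markov's inequality, the event $\{B=1,\ B'=0,\ |Z|+|Z'|\le10d\}$ has probability at least $\frac18$. Therefore
\[
1-|\E e^{isX}|^2=\E\{1-\cos s(X-X')\}\ge c\,(\dist(s,2\pi\Z)-10|s|d)_+^2 ,
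\]
and so
\begin{equation}\label{one}
|\E e^{isX}|\le\exp\{-c\dist(s,2\pi\Z)^2+Cs^2d^2\}.
\end{equation}
Multiplying over the observations gives $|f(s)|\le\exp\{-c_0Q(s)+Cs^2\Delta^2/N\}$. As $Q(s)\ge cNs^2$ for $|s|\le\pi$, this proves (i).

For (ii), put $\tau_j=a_js-2\pi h=a_j\tau+2\pi h(a_j-1)$. Then $|\tau_j|\le\pi+\frac12$, and (\ref{ident}) gives
\[
Q_h:=\sum_jn_j\tau_j^2=\nu\tau^2+4\pi^2h^2u .
\]
We have $\E|e^{2\pi ihX_j}-1|=O(hd_j)$ and $|e^{i\tau_j(X_j-\mu_j)}-1|\le|\tau_j|$. Also $\E e^{i\tau_j(X_j-\mu_j)}=e^{-\tau_j^2/8}+O(d_j\tau_j^2+\tau_j^4)$, by (\ref{cum}). Hence
\[
\E e^{ia_js(X_j-\mu_j)}=\E e^{2\pi ih(X_j-\mu_j)}\,e^{-\tau_j^2/8}+O(hd_j|\tau_j|+\tau_j^4).
\]
By (\ref{one}), both the left side and the main term are at most $\exp(-c\tau_j^2+Cs^2d_j^2)$ in modulus. Replacing the $N$ factors of $f$ one at a time causes a total error of at most
\[
C_Me^{-cQ_h}\sum_jn_j(hd_j|\tau_j|+\tau_j^4)\le C_Me^{-cQ_h}\big(h\Delta\sqrt{Q_h/N}+Q_h^2/N\big).
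\]
Decreasing $c$ absorbs the powers of $Q_h$.
\end{proof}

Frequencies above $s_0$ will be controlled by
\[
R(T)=N\int_{\min(s_0,T)}^Te^{-c_0Q(s)}\frac{ds}s .
\]

\begin{lemma}\label{expand}
Let $T$ be an odd positive multiple of $\pi$ with $T\Delta\le M\sqrt N$, and write $\min(s_0,T)=(2H+1)\pi$. Then
\[
G(I(T))=\nu-\nG+\Delta+\frac{z^2-3}6+A\sum_{h=1}^H\frac{\operatorname{Re}\rho_h}h\sin(2\pi ht)\,e^{-\pi^2h^2u/2}+\mathcal E+o(1).
\]
Here $A=\frac2{\pi\vep}\{1+O(|\nu-\nG|/N)\}$ does not depend on the populations, and
\[
|\mathcal E|\le C_M\Big\{\frac{(\nu-\nG)^2+\Delta^2}N+\sum_{h=1}^H\Big(\Delta+\frac1{h^2}+\frac1{h\sqrt N}\Big)e^{-ch^2u}+R(T)\Big\}.
\]
If $u\ge1$, then also, with $C$ independent of $M$,
\begin{equation}\label{L1}
\int_{-T}^T|f|\le\frac{C+C_Me^{-cu}}{\sqrt N}+\frac{C_MTR(T)}N .
\end{equation}
\end{lemma}

\begin{proof}
Only $\operatorname{Re}f$ contributes to $I(T)$. By (\ref{cum}), the third and fourth cumulants of $S$ are $\kappa_3=O(\sqrt{N\Delta})$ and $\kappa_4=-(1+o(1))N/8$. For $|s|\le N^{-2/5}$,
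\[
\operatorname{Re}f(s)=e^{-\sigma^2s^2/2}\big\{1+\kappa_4s^4/24+O(\kappa_3^2s^6+N|s|^5+N^2s^8)\big\}.
\]
The rest of $[-\pi,\pi]$ is negligible by Lemma \ref{cf}(i). With $x=t/\sigma$, the interval $[-\pi,\pi]$ therefore contributes
\[
2\Phi(x)-1+\frac{(x^3-3x)\phi(x)}{6N}+o(1/N)
\]
to $I(T)$. Now $x^2/z^2=\nu^2/\{\nG(\nu-\Delta)\}$ and
\[
2\Phi(x)-1=1-\delta+z\phi(z)(x^2/z^2-1)+O((x^2-z^2)^2).
\]
This gives the terms preceding the sum, and the first error term.

For $1\le h\le H$, consider the two intervals $\big||s|-2\pi h\big|\le\pi$. Insert the approximation of Lemma \ref{cf}(ii), replace $1/|s|$ by $1/(2\pi h)+O(|\tau|/h^2)$, and extend the integration in $\tau$ to the real line. Since
\[
\int\sin\{(2\pi h+\tau)t\}\,e^{-\nu\tau^2/8}d\tau=\frac{4\pi}{\sqrt\nu}\,\phi(2\vep\sqrt\nu)\sin2\pi ht ,
\]
we obtain the $h$th main term, with
\[
A=\frac2{\pi\vep}\sqrt{\frac{\nG}\nu}\,\frac{\phi(2\vep\sqrt\nu)}{\phi(z)} .
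\]
The errors of these three steps, multiplied by $N$, are covered by the $h$th error term.

By Lemma \ref{cf}(i), the range $s_0<|s|\le T$ contributes at most $C_MR(T)/N$ to $I(T)$. Integrating the bounds of Lemma \ref{cf} over the same three ranges gives (\ref{L1}).
\end{proof}

\section{Proof of Theorems \ref{all} and \ref{alloc}}

Lower bounds on the sample size come from averaging over Bernoulli parameters near $\frac12$.

\begin{lemma}\label{average}
Fix a $C^\infty$ probability density $\omega$ of compact support, and put $\omega_h=\int\omega(y)\cos2\pi hy\,dy$. Every allocation as in Theorem \ref{alloc}(I) satisfies
\[
\nu-\nG+\frac{z^2-3}6+A\sum_{h\ge1}\frac{\omega_h}h\sin(2\pi ht)\,e^{-\pi^2h^2u/2}\ge-C\Big(e^{-cu}+\frac{(\nu-\nG)^2}N\Big)-o(1),
\]
where $C$ and the $o(1)$ term may depend on $\omega$.
\end{lemma}

\begin{proof}
Give all populations the Bernoulli parameter $p=(\lfloor N/2\rfloor+y)/N$, where $y$ has density $\omega$. Then $\Delta=O(1/N)$, $\rho_h=e^{-2\pi ihy}$, and
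\[
f(s)=e^{-is\nu p}\prod_j(1-p+pe^{ia_js})^{n_j}.
\]
The $r$th derivative of the product with respect to $y$ has modulus at most $2^r$. Integration by parts in $y$ shows that the $\omega$-average of $f(s)$ is $O(|s|^{-20})$.

Take an odd multiple $T$ of $\pi$ with $T\asymp N^{1/10}$. By Fourier inversion, the averages of $P$ and $I(T)$ differ by $O(N^{-2})$. Since $T<s_0$, we have $R(T)=0$. Average the formula of Lemma \ref{expand} and use $G(P)>0$. The terms with $h>H$ may be added because $\omega_h=O(h^{-20})$.
\end{proof}

We can now prove Theorem \ref{alloc}(I). Choose a smooth compactly supported $\beta\ge0$ with $\sum_{m\in\Z}\beta(y+m)=1$, and let $\omega(y)=\beta(y)(1\pm\cos2\pi y)$. Then $\omega_1=\pm\frac12$ and $\omega_h=0$ for $h\ge2$. Lemma \ref{average} and (\ref{near}) give
\begin{equation}\label{trade}
\nu-\nG\ge\frac{|\sin2\pi t|}{4\vep}\,e^{-\pi^2u/2}-C .
\end{equation}
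If $\nu-\nG\ge\|\xi\|/(4\vep)$, statement (I) is immediate from $N=\nu+u$. Otherwise $-C\le\nu-\nG<\|\xi\|/(4\vep)$. Since $2t=\xi+2\vep(\nu-\nG)$, we get
\[
|\sin2\pi t|\ge2\|2t\|\ge\|\xi\|-4C\vep ,
\]
and (I) follows from (\ref{trade}).

\bigskip
For the upper bounds, define
\[
D=\nu-\nG+\frac{z^2-3}6-\frac2{\pi\vep}|\sin2\pi t|\sum_{h\ge1}e^{-\pi^2h^2u/2}.
\]
Suppose that $|\nu-\nG|\le L$ and $1\le u\le L$. Since $|\rho_h|\le1$ and $|\sin hx|\le h|\sin x|$, Lemma \ref{expand} gives, under its hypotheses,
\begin{equation}\label{Ilow}
G(I(T))\ge D+(1-o(1))\Delta-C_M\{(1+\Delta)e^{-cu}+R(T)\}-o(1).
\end{equation}

\begin{lemma}\label{uniform}
There is a constant $u_1\ge1$ with the following property. Let $|\nu-\nG|\le L$, $u_1\le u\le L$ and $T_0\ge\pi$. For arbitrary populations on $[0,1]$, either $G(P)>0$ or
\[
G(P)\ge D+\frac\Delta4-C\Big\{e^{-cu}+R(T_0)+\frac{\sqrt N}{T_0}\Big\}-o(1).
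\]
\end{lemma}

\begin{proof}
If $\sigma^2<\delta t^2$, Chebyshev's inequality gives $G(P)>0$. Otherwise $\sigma^2\ge cN$, and the Berry--Esseen theorem gives $P\ge2\Phi(t/\sigma)-1-C/\sqrt N$. This exceeds $1-\delta$ if $\Delta>C_1\sqrt N$ for a suitable constant $C_1$. So assume $\Delta\le C_1\sqrt N$.

Let $M\ge\pi C_1$, and let $T$ be the largest odd multiple of $\pi$ not exceeding $\min(T_0,M\sqrt N/\Delta)$. By Lemma \ref{selberg} and (\ref{L1}), if $u_1$ is large in terms of $M$, then
\[
|G(P)-G(I(T))|\le C_2\Big(\frac{\sqrt N}{T_0}+\frac\Delta M\Big)+C_MR(T_0),
\]
where $C_2$ does not depend on $M$. First fix $M\ge4C_2$. Then take $u_1$ so large that also $C_Me^{-cu_1}\le\frac14$ in (\ref{Ilow}). Combining the two inequalities proves the lemma.
\end{proof}

It remains to find allocations for which $R$ is small. For $k=2$ and $x=w_1N-n_1>0$, we use the notation and identities
\begin{equation}\label{two}
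b=a_1-a_2=\frac{\nu x}{n_1n_2},\qquad\alpha=\frac{a_2}b=\frac{w_1w_2N}x-w_2,\qquad u=\frac{n_1n_2b^2}\nu .
\end{equation}
Enlarge $u_1$ if necessary so that $u_1\ge400$.

\begin{lemma}\label{design}
Let $N$ be an integer with $|N-\nG|\le L$, and let $u_1\le u_0\le L/2$.

(i) If $k\ge3$, some allocation with total $N$ has $u=u_0+o(1)$ and $R(L\sqrt N)=o(1)$.

(ii) If $k=2$, call an allocation with total $N$ a candidate when $|x-\sqrt{w_1w_2Nu_0}|\le\vep^{-1/2}$. All candidates have $u=u_0+o(1)$. Their values of $\alpha$ come within $1/u_0$ of every point of an interval of length $\vep^{-1/2}/L$. There is a constant $c_1>0$ such that every candidate with $\|\alpha-\sqrt2\|\le3/u_0$ satisfies
\[
R(T)\le C\exp\{-cu/(1+bT)^2\}+o(1)\qquad\text{for }T\le c_1\sqrt N .
\]
\end{lemma}

\begin{proof}
We use the elementary bound $\|l\sqrt2\|\ge1/(4|l|)$ for integers $l\ne0$.

(i) Fix numbers $\gamma_j$ such that
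\[
\sum_jw_j\gamma_j=0,\qquad\sum_jw_j\gamma_j^2=1,\qquad\gamma_3-\gamma_1=\sqrt2\,(\gamma_2-\gamma_1)\ne0 .
\]
Take integers $n_j=w_j(N-\gamma_j\sqrt{u_0N})+O(1)$ with sum $N$. By (\ref{chi}), $u=u_0+o(1)$. Moreover,
\[
|a_2-a_1|\asymp\sqrt{u/N},\qquad\frac{a_3-a_1}{a_2-a_1}=\sqrt2+O(L/\sqrt N).
\]
Let $s_0\le s\le L\sqrt N$ and $\eta=\max_j\dist(a_js,2\pi\Z)$. There are integers $l,l'$ such that $(a_2-a_1)s$ and $(a_3-a_1)s$ lie within $2\eta$ of $2\pi l$ and $2\pi l'$ respectively. If $l=0$, then $2\eta\ge|a_2-a_1|s_0\ge c$. If $l\ne0$, then $|l|\le L^2$ and
\[
\frac1{4L^2}\le|l'-l\sqrt2|\le C\eta+O(L^3/\sqrt N).
\]
In both cases $Q(s)\ge cN/L^4$, which proves (i).

(ii) The first two claims follow from (\ref{two}), since consecutive values of $\alpha$ differ by $(1+o(1))/u_0$.

For $s_0\le s\le T$, let $m_j$ be an integer nearest to $a_js/(2\pi)$, and put $l=m_1-m_2$. Completing the square and using (\ref{two}), we get
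\[
Q(s)=\nu(s-s^*)^2+4\pi^2u\,(l\alpha-m_2)^2 ,
\]
where $s^*$ depends only on $m_1,m_2$. If $l=0$, then $Q(s)\ge cus_0^2\ge cN$. In general $|l|\le1+bs/(2\pi)\le\bar l:=1+bT$. Since $bs_0\ge c$, we also have $|l|\le Cbs$. Integrating in $s$ for each pair $(l,m_2)$ gives
\[
R(T)\le o(1)+C\sqrt u\sum_{1\le|l|\le\bar l}\frac1{|l|}\sum_{m\in\Z}e^{-cu(l\alpha-m)^2}.
\]

Choose $c_1$ so that $\bar l\le\sqrt{u_0}/10$. For $1\le|l|\le2\bar l$ we then have
\[
\|l\alpha\|\ge\frac1{4|l|}-\frac{3|l|}{u_0}\ge\frac1{8|l|}.
\]
So the numbers $l\alpha-m$ with $2^{r-1}<|l|\le\min(2^r,\bar l)$ are at distance at least $2^{-r-4}$ from each other and from zero. They contribute at most $C\sqrt u\,2^{-r}\exp(-cu4^{-r})$. Summing over $r\ge0$ with $2^{r-1}<\bar l$ completes the proof.
\end{proof}

We now prove the upper bound of Theorem \ref{all}. Take $u_0=\Lambda+u_1+1$ and $N=\lceil\nG+u_0+K\rceil$, where $K$ is a large constant. By Lemma \ref{design}, there are an allocation with $u=u_0+o(1)$ and a number $T_0$ for which $R(T_0)+\sqrt N/T_0\le C$, with $C$ independent of $K$. We have $K-1\le\nu-\nG\le K+2$ and
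\[
|\sin2\pi t|\le\pi\{\|\xi\|+2\vep(\nu-\nG)\}.
\]
As $u\ge\Lambda+1$, it follows that $D\ge\frac12(\nu-\nG)-5$. For large $K$, Lemma \ref{uniform} gives $G(P)>0$ for all populations. Hence $\NU\le\nG+\Lambda+C$.

Theorem \ref{alloc}(I) therefore applies to every allocation attaining $\NB$ or $\NU$. By the definition of $\Lambda$, it yields
\[
C\ge N-\nG-\Lambda\ge(u-\Lambda)+\tfrac14e^{-\pi^2(u-\Lambda)/2}-C .
\]
The function $y+\frac14e^{-\pi^2y/2}$ is bounded below and tends to infinity as $|y|\to\infty$. This proves the lower bound of Theorem \ref{all} and Theorem \ref{alloc}(II).

\section{Proof of Theorem \ref{exact}}

Until the last paragraph, $\vep$ is regular, so that $|\sin\pi\xi|\ge2\vep^{1/3}$. Whenever $\nu=\nG+O(1)$, we have
\begin{equation}\label{sine}
|\sin2\pi t|=(1+o(1))\,|\sin\pi\xi| .
\end{equation}

We begin with the lower bound. By Theorems \ref{all} and \ref{alloc}, an allocation attaining $\NB$ has $\nu=\nG+O(1)$ and $u=\Lambda+O(1)\to\infty$. Thus $A|\sin2\pi t|e^{-\pi^2u/2}=O(1)$, and the terms with $h\ge2$ in Lemma \ref{average} sum to $o(1)$. Given $\gamma\in(0,1)$, use a density concentrated near $0$ or near $\frac12$, according to the sign of $\sin2\pi t$, so that $\omega_1\sin2\pi t\le-\gamma|\sin2\pi t|$. Then
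\[
\NB\ge\nG+\frac{3-z^2}6+u+\frac{2\gamma|\sin\pi\xi|}{\pi\vep}\,e^{-\pi^2u/2}-o(1)\ge F+\frac2{\pi^2}\ln\gamma-o(1),
\]
where the last step minimizes over $u$. Taking $\gamma$ near $1$ gives $\NB\ge\lceil F-\eta\rceil$.

For the upper bound, put
\[
N=\lceil F+\eta\rceil,\qquad u_0=\frac2{\pi^2}\ln\frac{\pi|\sin\pi\xi|}\vep .
\]
Every allocation with total $N$ and $u=u_0+o(1)$ has $\nu=\nG+O(1)$. By (\ref{sine}) it satisfies
\begin{equation}\label{Dpos}
D=N-F+o(1)\ge\eta-o(1),\qquad u\asymp L,\qquad e^{-\pi^2u/2}=O(\vep^{2/3}).
\end{equation}
If $k\ge3$, Lemma \ref{design}(i) and Lemma \ref{uniform} with $T_0=L\sqrt N$ give $G(P)>0$ for all populations, as required.

For $k=2$ we need two more lemmas. The first makes the length $2t$ of the interval slightly larger than the change in $S$ caused by an integer translation of the two counts.

\begin{lemma}\label{align}
There are a candidate with $\|\alpha-\sqrt2\|\le3/u_0$ and a vector $\bv=(v_1,v_2)$ of positive integers such that, with $\lambda=a_1v_1+a_2v_2$,
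\[
0<2t-\lambda\le\frac C{\sqrt{Nu}},\qquad\frac{v_j}{n_j}=2\vep a_j+O\Big(\frac1{\sqrt{Nu}}\Big).
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor2\vep N\rfloor-1$ and $\zeta=2\vep N-m\in[1,2)$. From (\ref{two}) and $2t/a_2=2\vep N+2\vep x/w_2$ we get
\[
\beta:=\frac{2t-ma_2}b=\zeta\alpha+2\vep n_1 .
\]
Over all candidates, $2\vep n_1=\beta_0+O(\vep^{1/2})$ for a single number $\beta_0$.

By Dirichlet's approximation theorem, there are integers $1\le r\le q\le L$ such that $\vartheta=q/\zeta-r$ satisfies $|\vartheta|\le1/L$. Regularity gives
\[
|\vartheta|\ge\tfrac12\|r\zeta\|\ge\tfrac12\|r\xi\|-O(\vep L^2)\ge\tfrac13\vep^{1/3}.
\]
The real solutions $\alpha^*$ of $\zeta\alpha^*+\beta_0\equiv3/u_0\pmod1$ form a progression with difference $1/\zeta$. Advancing $q$ terms changes $\alpha^*$ by $\vartheta$ modulo one. So every interval of length $5L\vep^{-1/3}$ contains a solution with $\|\alpha^*-\sqrt2\|\le1/L$. By Lemma \ref{design}(ii), some candidate has $\alpha$ within $1/u_0$ of such a solution. For this candidate, $\|\alpha-\sqrt2\|\le3/u_0$ and $0<\beta-\lfloor\beta\rfloor<6/u_0$.

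Take $v_1=\lfloor\beta\rfloor$ and $v_2=m-v_1$. Then $2t-\lambda=b(\beta-\lfloor\beta\rfloor)$ and $v_j=2\vep n_j+O(\alpha)$. The claims follow from $b\asymp1/\alpha\asymp\sqrt{u/N}$ and $a_j=1+O(b)$.
\end{proof}

\begin{lemma}\label{slide}
Fix a constant $C_3$. For the allocation of Lemma \ref{align} and all populations with $\Delta\le C_3u^{1/4}$, we have $G(P)\ge D-o(1)$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $C_3$. Let $T$ be an odd multiple of $\pi$ with $T\asymp\sqrt N\,u^{-1/4}$. By Lemma \ref{design}(ii), $R(T)=o(1)$.

\medskip
{\it Step 1: Rounding.}
Call an observation {\it interior} if it lies in $[\sqrt\vep,1-\sqrt\vep]$. By the bound on $\E|Z|$ in the proof of Lemma \ref{cf}, this has probability $O(\Delta/(N\sqrt\vep))$. Round every other observation to $0$ or $1$, and mark the quantities of the rounded populations with a tilde. Then $\widetilde\Delta=O(\Delta)$, so $T\widetilde\Delta=O(\sqrt N)$. Hence (\ref{Ilow}) and (\ref{L1}) give
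\begin{equation}\label{tilde}
G(\widetilde I(T))\ge D-o(1),\qquad\int_{-T}^T|\widetilde f|=O(N^{-1/2}).
\end{equation}

Generate group $j$ as follows. First draw the interior observations, and let $n_j'$ be the number of the others. Among those, the number $K_j$ near $1$ is binomial with parameters $n_j'$ and $p_j$. Here $p_j=\frac12+O(N^{-1/4})$ is the conditional probability that a non-interior observation is near $1$. Let $g$ be the conditional probability function of $\bK=(K_1,K_2)$ on $\Z^2$.

Independently of all this, take independent variables $U_{jr},V_{jr}$ for $1\le r\le n_j$. Their laws are those of $1-X_j$ given $X_j>1-\sqrt\vep$, and of $X_j$ given $X_j<\sqrt\vep$, respectively. They lie in $[0,\sqrt\vep]$ and have means $O(\Delta/N)$.

For $\bx\in\Z^2$, let $\widetilde S(\bx)$ be the value of $\widetilde S$ with $\bK$ replaced by $\bx$. It is affine in $\bx$, with slopes $a_1,a_2$. Define
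\[
S(\bx)=\widetilde S(\bx)+\sum_ja_j\Big\{\sum_{r=1}^{n_j'}\big(V_{jr}1_{\{r>x_j\}}-U_{jr}1_{\{r\le x_j\}}\big)-n_j(\mu_j-\widetilde\mu_j)\Big\}.
\]
Then $S(\bK)$ has the law of $S$, and $0\le S(\bx)-S(\bx-\bv)\le\lambda<2t$. The event $S(\bK-\bv)\le-\lambda/2<S(\bK)$ implies $|S(\bK)|<t$. Therefore
\begin{equation}\label{sumS}
P\ge\E\sum_{\bx}1\{S(\bx)>-\lambda/2\}\,\{g(\bx)-g(\bx+\bv)\}.
\end{equation}

\medskip
{\it Step 2: Smoothing.}
Let $Y_1$ be the centered version of
\[
\sum_ja_j\sum_{r=1}^{n_j}\big(V_{jr}1_{\{r>n_jp_j\}}-U_{jr}1_{\{r\le n_jp_j\}}\big).
\]
The mean removed differs from $\sum_ja_jn_j(\mu_j-\widetilde\mu_j)$ by $O(\Delta/N+\Delta^2/(N\sqrt\vep))=o(N^{-1/2})$. Fix a smooth even characteristic function $\chi$ supported in $[-1,1]$. Let $Y_2$ be independent of everything else, with characteristic function $\chi(s/T)$. Then $Y=Y_1+Y_2$ is independent of $\widetilde S$, has mean zero, and has variance $O(L\sqrt\vep)$. Put
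\begin{align}
P^*&=\Pr\{-\lambda/2<\widetilde S+Y\le\lambda/2\}\nonumber\\
&=\E\sum_{\bx}1\{\widetilde S(\bx)+Y>-\lambda/2\}\,\{g(\bx)-g(\bx+\bv)\}.\label{sumY}
\end{align}

We claim that $P^*=\widetilde I(T)+o(1/N)$. By Fourier inversion,
\[
P^*=\frac1\pi\int_{-T}^T\frac{\sin(s\lambda/2)}s\,\widetilde f(s)\,\E e^{isY}ds .
\]
By (\ref{tilde}) and Lemma \ref{align}, replacing $\lambda/2$ by $t$ costs $O(1/(N\sqrt u))$. Next replace $\E e^{isY}$ by $1$, using $|\E e^{isY}-1|\le\min(2,s^2\Var Y)$. On $|s|\le\pi$ the cost is $O(\Var Y/N)$. On $\pi<|s|\le s_0$, Lemma \ref{cf}(ii) and (\ref{Dpos}) bound it by $O(\Var Y\cdot\vep^{2/3}/\sqrt N)=O(L\vep^{13/6})$. On the remaining range it is $O(R(T)/N)$. All of these are $o(1/N)$.

\medskip
{\it Step 3: Comparison of (\ref{sumS}) and (\ref{sumY}).}
Both sums lie in $[0,1]$, so we may discard an event of probability $o(1/N)$. By Chernoff's bound and $\E Y_2^4=O(T^{-4})$, we may thus assume
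\begin{equation}\label{good}
n_j-n_j'\le N^{1/3},\qquad\sum_{j,r}(U_{jr}+V_{jr})\le N^{1/3},\qquad|Y_2|\le1 .
\end{equation}
For integers $q\ge1$, let $B_q=\{\bx:|x_j-n_jp_j|\le q\sqrt N,\ j=1,2\}$ and
\[
W_q=|Y_2|+N^{-1/2}+\sum_ja_j\sum_r(U_{jr}+V_{jr}),
\]
where $r$ runs over the indices with $|r-n_jp_j|\le q\sqrt N+1$ or $r>n_j-N^{1/3}$. The pair $(Y_1,W_q)$ is independent of $\widetilde S$, and $\E W_q=O(qu^{1/4}/\sqrt N)$. At a point $\bx\in B_q$, the indicators in (\ref{sumS}) and (\ref{sumY}) can differ only if
\begin{equation}\label{strip}
|\widetilde S(\bx)+Y_1+\lambda/2|\le W_q .
\end{equation}

First take $q=q_0:=\lceil\ln u\rceil$. For $\bx\in B_{q_0}$, Stirling's formula and Lemma \ref{align} give
\begin{align*}
\ln\frac{g(\bx+\bv)}{g(\bx)}&=-4\sum_j\frac{v_j}{n_j}\Big(x_j-n_jp_j+\frac{v_j}2\Big)+O(N^{-1/7})\\
&=-8\vep\Big\{\sum_ja_j(x_j-n_jp_j)+\frac\lambda2\Big\}+O(q_0/\sqrt u).
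\end{align*}
Under (\ref{good}) and (\ref{strip}), the expression in braces is $O(N^{1/3})$. Hence $|g(\bx)-g(\bx+\bv)|\le Cq_0u^{-1/2}g(\bx)$. This is the cancellation between the two ends of the interval. By Lemma \ref{selberg} and (\ref{tilde}), the points of $B_{q_0}$ change the expected sum by at most
\[
\frac{Cq_0}{\sqrt u}\Pr\{|\widetilde S+Y_1+\lambda/2|\le W_{q_0}\}\le\frac{Cq_0}{\sqrt u}\cdot\frac{\E W_{q_0}+1/T}{\sqrt N}=O\Big(\frac{q_0^2}{u^{1/4}N}\Big)=o(1/N).
\]

Now take $q>q_0$. At most $Cq(\sqrt u+W_q\sqrt N)$ points of $B_q$ satisfy (\ref{strip}). To see this, write $a_1x_1+a_2x_2=a_2(x_1+x_2)+bx_1$. If $W_q\le1$, there are $O(q\sqrt u)$ possible values of $x_1+x_2$, each with at most $1+2W_q/b$ points. If $W_q>1$, each of the $O(q\sqrt N)$ values of $x_1$ allows $O(W_q)$ values of $x_2$.

Outside $B_{q-1}$, the standard local bound for the binomial distribution gives $g(\bx)+g(\bx+\bv)\le Ce^{-cq^2}/N$. The points outside $B_{q_0}$ therefore change the expected sum by at most
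\[
\frac CN\sum_{q>q_0}q^2\sqrt u\,e^{-cq^2}=o(1/N).
\]
Thus $P\ge P^*-o(1/N)$. The lemma follows from Step 2 and (\ref{tilde}).
\end{proof}

To finish the case $k=2$, use the allocation of Lemma \ref{align}. Lemma \ref{uniform} with $T_0=\sqrt N\,u^{-1/4}$ gives $G(P)>0$ whenever $\Delta>C_3u^{1/4}$, provided that $C_3$ is large. For the remaining populations, $G(P)>0$ follows from Lemma \ref{slide} and (\ref{Dpos}). Hence $\NU\le\lceil F+\eta\rceil$.

Finally, we estimate the exceptional set. Let $\xi$ range over $[m,m+1]$, where $m$ is a large integer. The margins that are not regular correspond to a set of $\xi$ of measure $O(m^{-1/3}\ln m)$. On the subinterval $\|\xi\|\ge m^{-1/2}$, the identity $\nG=\xi^2/z^2$ gives $dF/d\xi=(2+o(1))m/z^2$. So the set where $\|F\|\le\eta$ has measure at most $2\eta+o(1)$. Outside these two sets, $\NB=\NU=\lceil F\rceil$. Since $\eta$ is arbitrary, the outer measure of the exceptional $\xi\in[m,m+1]$ tends to zero. The substitution $\vep=z^2/(2\xi)$ completes the proof of Theorem \ref{exact}.

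\end{document}
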